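\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\tcbset{halign title=center,colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cV{\mathcal V}
\def\eff{\operatorname{eff}}\def\cvar{\mathrm{CVaR}}

\title{Adaptation to Log-Concave Noise in the Risk Quadrangle:\\ A Multiscale Construction and Matching Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

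\begin{abstract}
This paper asks how close one convex error measure, chosen before the data are seen, can bring linear regression to the Cram\'er--Rao bound when the noise has an unknown log-concave density. We consider the densities that carry at least half of their Fisher information between the quantiles $\delta$ and $1-\delta$. On this class, the best worst-case efficiency is polynomially small in $\delta$ for expectation quadrangles and of order $1/\log(1/\delta)$ for mixed-quantile quadrangles. Our main result is that, over all law-invariant subregular quadrangles, it is
\[
\exp\bigl(-\Theta\bigl(\sqrt{\log\log(1/\delta)}\bigr)\bigr).
\]
The rate is attained by an explicit coherent quadrangle that couples superquantiles across tail levels. The matching limit uses only convexity and law invariance. Its proof also gives an exact maximin theorem: if variance times Fisher information is at most $K$, no quadrangle guarantees more than the efficiency $1/K$ of least squares.
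\end{abstract}

\section{Introduction}
This paper studies the statistical efficiency of regression in the subregular Risk Quadrangle (RQ) of Grechuk, Malandii, Rockafellar, and Uryasev \cite{GMRU}, which builds on \cite{RU}. The few facts needed from those works are recalled below.

\paragraph{Background.} An error measure $\cE$ determines the rest of its quadrangle through
\[
\cD(X)=\min_C\cE(X-C),\quad \cS(X)=\operatorname*{argmin}_C\cE(X-C),\quad \cR=\E+\cD,\quad \cV=\E+\cE .
\]
In regression with $\cE$, the slope minimizes the deviation $\cD$ of the residual, and the statistic $\cS$ then fixes the intercept \cite{RUZ,GMRU}. If the noise is independent of the regressor, the true slope is optimal in the population problem of every law-invariant quadrangle. Quadrangles can therefore be compared by how accurately they estimate it.

\paragraph{Motivation.} A theme of \cite{GMRU} is that an error need not be an expected loss. Maximum likelihood appears there as a special case of expectation type, and it is convex exactly when the noise density is log-concave. Thus each log-concave density has an ideal convex error. We ask whether the freedom allowed by the axioms lets \emph{one} error serve all these densities at once.

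\medskip
\textbf{\textit{Practical aspects.}} Estimators that first learn the noise density can be fully efficient \cite{Stone,Bickel}. Feng, Kao, Xu, and Samworth \cite{FKXS} learn the best convex loss from the data and then minimize it. Wang and Gao \cite{WG} obtain instance-optimal location estimates for symmetric log-concave noise from quantiles at many scales. These methods choose or combine criteria after seeing the sample. RQ regression is a single convex program, so any adaptation must be built into its objective.

The classical objectives of this kind are expected convex losses \cite{Huber} and Jaeckel's rank dispersions \cite{Jaeckel}, which include composite quantile regression \cite{ZY}. The closest precedent for our question is Gastwirth's search \cite{Gastwirth} for a fixed rank score with the best worst-case efficiency. Compton and Schramm \cite{CS} recently proved a barrier for fixed convex losses in a planted regression model. These results concern particular families of objectives, whereas our limits apply to every law-invariant error measure that is finite on bounded variables.

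\medskip
\textbf{\textit{Theoretical aspects.}} The gradient of a general deviation depends on the whole distribution of the residuals, so it can react to the noise. However, efficiency asks for more weight where the residuals are tightly packed, while convexity moves weight to where they spread out. The Adaptation Theorem (Theorem \ref{th:main}) determines the outcome of this conflict for the class $\cF_\delta$ described in the abstract.

\begin{tcolorbox}[title=Best Worst-Case Efficiency on $\cF_\delta$]
\centering
\begin{tabular}{ll}
expectation quadrangles & $\delta^{\Theta(1)}$\\[2pt]
mixed-quantile quadrangles & $\Theta\bigl(1/\log(1/\delta)\bigr)$\\[2pt]
all law-invariant quadrangles\qquad\qquad & $\exp\bigl(-\Theta(\sqrt{\log\log(1/\delta)})\bigr)$
\end{tabular}
\end{tcolorbox}

The first two lines are benchmarks, and the third is the main result. General quadrangles lose a factor smaller than any power of $\log(1/\delta)$, yet the loss cannot be kept bounded. We work with one Gaussian regressor and let the sample size tend to infinity before $\delta\to0$. The constants are far from optimized, and no claim is made about moderate samples.

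\paragraph{Outline.} Section \ref{sec:ex} presents the quadrangles being compared, including the new one. Section \ref{sec:frame} defines efficiency, states the main theorems, and reduces them to inequalities between concave functions. Section \ref{sec:con} analyzes the new quadrangle. Section \ref{sec:lim} proves the limits on adaptation.

\section{Examples of Quadrangles for Regression}\label{sec:ex}
Below, $\cvar_{1-u}(X)$ is the average of the upper fraction $u$ of the distribution of $X$.

\begin{example}[Expectation Quadrangles]\label{ex:exp}
Here $\cE(X)=\E[e(X)]$, where $e\ge0$ is finite and convex, $e(0)=0$, and $e$ is positive somewhere on each half-line. Least squares and median regression are special cases.
\end{example}

\begin{example}[Mixed-Quantile Quadrangles]\label{ex:mix}
The Mixing Theorem of \cite{RU,GMRU}, applied to quantile quadrangles, gives the deviations $\cD(X)=\sum_k\lambda_k(\cvar_{\alpha_k}(X)-\E X)$ with finitely many weights $\lambda_k>0$. These are rank dispersions. The weight of a residual depends only on its rank.
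\end{example}

\begin{example}[Multiscale CVaR Quadrangle, $\theta\in(0,\frac12{]}$, $M\in\mathbb N$]\label{ex:new}
Put $\tau=10^{-5}$, $r=\tau^{2/\theta}$, and $u_k=r^k/2$. Define CVaR deviations and their gaps by
\[
t_k(X)=\cvar_{1-u_k}(X)-\E X\quad(0\le k\le M+1),\qquad d_k(X)=t_{k+1}(X)-t_k(X)\quad(0\le k\le M).
\]
On the open convex cone $\cC=\{d\in(0,\infty)^{M+1}: r/4<d_k/d_{k-1}<2,\ 1\le k\le M\}$, let
\begin{equation}\label{eq:H}
H(d)=d_0+d_0^{1-\theta}\sum_{k=1}^M r^{k(1-\theta/2)}\,d_{k-1}^{\theta}\,\chi\Bigl(\frac{d_k}{d_{k-1}}\Bigr),
\qquad \chi(x)=x+\frac{x^{3/2}-\sqrt{rx}}8 .
\end{equation}
Finally, set $\lambda=(6\sum_{k=0}^{M+1}u_k^{-1})^{-1}$ and
\[
\cD^+(X)=3t_0(X)+\sup_{\bar d\in\cC}\nabla H(\bar d)\cdot d(X).
\]
\begin{tcolorbox}[title=Multiscale CVaR Quadrangle]
\vspace{-0.3cm}
\begin{align*}
\cS(X)&=\E X\\
\cR(X)&=\E X+\cD(X)\\
\cD(X)&=\lambda\bigl(\cD^+(X)+\cD^+(-X)\bigr)\\
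\cV(X)&=\cD(X)+2(\E X)_+\\
\cE(X)&=\cD(X)+|\E X|
\end{align*}
\end{tcolorbox}
\emph{This quadrangle is regular and coherent} (Proposition \ref{pr:convex}).

To motivate \eqref{eq:H}, note that the ideal weight on the gap $d_k$ is the noise density at level $u_k$, roughly $u_k/d_k$. These weights form the gradient of the \emph{concave} function $\sum u_k\log d_k$. The function $H$ reads the density from the preceding gap $d_{k-1}$ instead. The exponent $\theta$ and the two correction terms in $\chi$ then restore convexity.
\end{example}

\section{Theoretical Framework}\label{sec:frame}

\subsection{Definitions and Main Theorems}
The probability space is atomless. A subregular error is a closed convex functional $\cE:\mathcal L^p\to[0,\infty]$ with $\cE(0)=0$ that is positive somewhere on each ray $\{\lambda X:\lambda>0\}$, $X\ne0$. By the Quadrangle Theorem of \cite{GMRU}, the minimum defining $\cD$ is attained, and $\cD$ is closed, convex, and positive somewhere on each nonconstant ray. Moreover, $\cR$ is monotone if and only if $\cD(X)\le\operatorname{ess\,sup}X-\E X$ for all $X$.

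From now on, an \emph{error} is a law-invariant subregular error that is finite on bounded variables. We identify $z\in\R^n$ with the step function on $(0,1)$ that has $n$ equal steps of heights $z_1,\dots,z_n$. Then $\cD$ is a finite, convex, permutation-invariant function on $\R^n$, unchanged by adding constants.

Let $\cF$ be the set of absolutely continuous log-concave densities $f$ with finite Fisher information $I=\int\psi^2f$, where $\psi=-f'/f$. We observe
\[
Y_i=c_0+c_1X_i+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $X_i\sim N(0,1)$ and $\varepsilon_i\sim f\in\cF$ are all independent. A \emph{procedure} is a nonrandom sequence of errors $\cE_n$, with deviations $\cD_n$. At sample size $n$ it minimizes $\cE_n$ of the residual vector over intercept and slope. For $n\ge2$, subregularity makes the optimal slopes a nonempty compact interval almost surely. Let $c_1+\Delta_n$ be its right end. By the symmetry of the regressor, its left end has the law of $c_1-\Delta_n$.

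\begin{definition}[Efficiency]
Let $\Phi$ be the standard normal distribution function. The efficiency $\eff(f)$ of a procedure is the supremum of $\kappa^2$ over all $\kappa>0$ such that
\[
\limsup_{n\to\infty}\P\bigl(\sqrt{nI}\,\Delta_n\ge s\bigr)\le\Phi(-\kappa s)\qquad\text{for all }s>0 .
\]
It is zero if there is no such $\kappa$.
\end{definition}

If $\sqrt n\Delta_n$ converges in law to $N(0,V)$, this is the usual efficiency $1/(IV)$. The definition requires neither a limit law nor a unique minimizer.

Let $\cF_\delta$ consist of those $f\in\cF$ for which at least half of $\int\psi^2f$ comes from between the quantiles $\delta$ and $1-\delta$. This class is invariant under shifts and scalings, and it increases to $\cF$ as $\delta\downarrow0$. For a class of errors, put
\[
W(\delta)=\sup_{\text{procedures in the class}}\ \inf_{f\in\cF_\delta}\eff(f).
\]

\begin{theorem}[Adaptation Theorem]\label{th:main}
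There are absolute constants $c,C>0$ such that, for all small $\delta$:
\begin{itemize}
\item[(a)] for the class of all errors,
\[
\exp\bigl(-C\sqrt{\log\log(1/\delta)}\bigr)\le W(\delta)\le\exp\bigl(-c\sqrt{\log\log(1/\delta)}\bigr),
\]
and the lower bound is achieved by Example \ref{ex:new} with parameters depending only on $\delta$;
\item[(b)] for mixed-quantile errors, $c/\log(1/\delta)\le W(\delta)\le C/\log(1/\delta)$;
\item[(c)] for expectation errors, $\delta/4\le W(\delta)\le C\delta^{1/12}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Maximin Theorem]\label{th:ls}
Let $K>1$, and let $\sigma^2$ denote the variance of $f$. Every procedure satisfies
\[
\inf\{\eff(f):f\in\cF,\ \sigma^2I\le K\}\le 1/K,
\]
and least squares attains equality.
\end{theorem}

\subsection{Representation by Concave Functions}
Let $\cG$ be the set of nonzero continuous concave functions $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $g'\in L^2$. Write
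\[
\langle g,h\rangle=\int_0^1g'h',\qquad \|g\|^2=\langle g,g\rangle,\qquad \cos(g,h)=\frac{\langle g,h\rangle}{\|g\|\,\|h\|}.
\]
Inner products of members of $\cG$ are nonnegative. The Cauchy--Schwarz inequality, Hardy's inequality, and concavity give
\begin{equation}\label{eq:basic}
g(u)\le\|g\|\sqrt u,\qquad \int_0^1\frac{g(u)^2}{u^2}\,du\le4\|g\|^2,\qquad \frac uv\,g(v)\le g(u)\le2g(v)\quad(u\le v\le\tfrac12).
\end{equation}
The \emph{tents} with knot $v\in(0,1)$ are $\Lambda_v(u)=\min(u/v,1)-u$ and $h_v=\sqrt v\,\Lambda_v$. They satisfy
\begin{equation}\label{eq:tent}
\langle g,h_v\rangle=g(v)/\sqrt v,\qquad \|h_v\|^2=1-v .
\end{equation}
If $v_{i+1}\le v_i/4$ for all $i$, then $0\le\langle h_{v_i},h_{v_j}\rangle\le2^{-|i-j|}$. The Gram matrix thus has norm at most $3$, so
\begin{equation}\label{eq:gram}
\Bigl\|\sum\beta_ih_{v_i}\Bigr\|^2\le3\sum\beta_i^2,\qquad \sum\langle g,h_{v_i}\rangle^2\le3\|g\|^2 .
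\end{equation}

For $f\in\cF$ with distribution function $F$, put $Q(u)=F^{-1}(1-u)$ and $\gamma=f\circ Q$. Then $Q'=-1/\gamma$, $\gamma'=\psi\circ Q$, and $\|\gamma\|^2=I$. Log-concavity of $f$ is equivalent to concavity of $\gamma$ \cite{Bobkov}, and $f\mapsto\gamma$ identifies $\cF$ modulo shifts with $\cG$. We therefore write $\eff(\gamma)$, $\sigma(\gamma)$, and $\gamma\in\cF_\delta$; the last means $\int_\delta^{1-\delta}\gamma'^2\ge\|\gamma\|^2/2$. Multiplying the noise by $s$ replaces $\gamma$ with $\gamma/s$.

We also use the pairing that represents law-invariant deviations in \cite{GMZ}:
\[
[g,\gamma]=\int_0^1g'Q=\int_0^1\frac g\gamma>0 .
\]
The second equality is integration by parts. In particular, $[\Lambda_v,\gamma]=\cvar_{1-v}(\varepsilon)-\E\varepsilon$. Also $\sigma(\gamma)=\max_{g\in\cG}[g,\gamma]/\|g\|$, so $\sigma$ decreases when $\gamma$ increases pointwise.

\subsection{Fundamental Theorems}
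For rank methods, it is classical to study an estimate by inverting a test \cite{HL} and to express efficiency as a squared correlation of scores \cite{Hajek}. With a Gaussian regressor, this reasoning extends to arbitrary errors.

\begin{theorem}[Angle Theorem]\label{th:angle}
Let $\rho_n$ be the cosine of the angle between $\nabla\cD_n(\varepsilon_1,\dots,\varepsilon_n)$ and $(\psi(\varepsilon_i))_{i\le n}$, with $\rho_n=-\infty$ if either vector vanishes. For every procedure, $f\in\cF$, and $s>0$,
\[
\P\bigl(\sqrt{nI}\,\Delta_n\ge s\bigr)=\E\,\Phi(-s\rho_n)+o(1).
\]
\end{theorem}
\begin{proof}
Put $t=s/\sqrt{nI}$ and $Z_i=\varepsilon_i-tX_i$. A finite convex function is differentiable almost everywhere. Hence, almost surely, $\Delta_n\ge t$ if and only if $X\cdot\nabla\cD_n(Z)\ge0$.

The pair $(Z_i,X_i)$ has density $f(z+tx)\Phi'(x)$. Since $(\sqrt f)'\in L^2$, this family is differentiable in quadratic mean at $t=0$, with score $-x\psi(z)$. Let $\nu$ be the unit vector along $(\psi(Z_i))_i$, chosen arbitrarily on the event of vanishing probability that this vector is zero. Local asymptotic normality \cite[Theorem 7.2]{vdV} and the law of large numbers give the likelihood ratio against $t=0$ as
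\[
L_n=\exp\Bigl(-t\sum X_i\psi(Z_i)-\frac{s^2}2+o_P(1)\Bigr)=\tilde L_n\,(1+o_P(1)),\qquad \tilde L_n=\exp\Bigl(-sX\cdot\nu-\frac{s^2}2\Bigr).
\]
Under $t=0$, the law of $\tilde L_n$ is a fixed lognormal law, so $\E(\tilde L_n-L_n)_+\to0$. Thus the law of $(Z,X)$ is within $o(1)$, in total variation, of the law with likelihood ratio $\tilde L_n$. Under the latter, $Z$ is a sample from $f$, and $X$ given $Z$ is normal with mean $-s\nu$ and identity covariance. The event $X\cdot\nabla\cD_n(Z)\ge0$ then has probability $\E\Phi(-s\rho_n)+o(1)$.
\end{proof}

A sample sorted in decreasing order converges to $Q$ in $L^2(0,1)$ almost surely, because its empirical law and second moment converge. Likewise, its image under the nondecreasing function $\psi$ converges to $\gamma'$. Hence, if positive multiples of the sorted gradients converge in $L^2$ to $g'$ almost surely, where $g\in\cG$, then
\begin{equation}\label{eq:cos}
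\eff(\gamma)=\cos^2(g,\gamma).
\end{equation}
For least squares, $g'=Q-\E\varepsilon$ and $\langle g,\gamma\rangle=[\gamma,\gamma]=1$, so $\eff=1/(\sigma^2I)$. In general the gradients need not converge, and we use the following substitute.

\begin{proposition}[Limit scores]\label{pr:limit}
Suppose $\eff(\gamma)>\kappa^2$, where $\kappa>0$. There are vectors $z_n\to Q$ in $L^2$ with strictly decreasing coordinates and nonzero gradients $w_n=\nabla\cD_n(z_n)$, such that every subsequence of $w_n/\|w_n\|_{L^2}$ has a further subsequence converging weakly to $g'$ for some $g$ in
\[
\mathcal K(\gamma)=\{g\in\cG:\ \|g\|\le1,\ \langle g,\gamma\rangle\ge\kappa\|\gamma\|\}.
\]
We call such a $g$ a \emph{limit score}.
\end{proposition}
\begin{proof}
Since $\E\Phi(-\rho_n)\ge\Phi(-\kappa)\P(\rho_n<\kappa)$, Theorem \ref{th:angle} gives $\liminf\P(\rho_n\ge\kappa)>0$. For large $n$ we may therefore choose sorted realizations $z_n$ with $\rho_n\ge\kappa$, $z_n\to Q$, and $\psi(z_n)\to\gamma'$. Convexity and permutation invariance make $w_n$ nonincreasing, and shift invariance gives it mean zero. These properties pass to weak limits, as do the two inequalities defining $\mathcal K(\gamma)$.
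\end{proof}

The next theorem isolates what convexity imposes across different densities. Inequality \eqref{eq:pair} is the two-point case of the homothetic revealed preference condition \cite{Varian}. Here homogeneity is not assumed; it is replaced by the requirement of efficiency at every scale.

\begin{theorem}[Comparison Theorem]\label{th:comp}
Let $\Gamma\subset\cG$ be finite and $\kappa>0$. Suppose a procedure has $\eff(\gamma/s)>\kappa^2$ for all $\gamma\in\Gamma$ and $s>0$. Then there are $g_\gamma\in\cG$ with $\cos(g_\gamma,\gamma)\ge\kappa$ and
\begin{equation}\label{eq:pair}
[g_\gamma,\tilde\gamma]\,[g_{\tilde\gamma},\gamma]\le[g_\gamma,\gamma]\,[g_{\tilde\gamma},\tilde\gamma]\qquad\text{for all }\gamma,\tilde\gamma\in\Gamma .
\end{equation}
\end{theorem}
\begin{proof}
For each pair $\pi=(\gamma,s)$ with $s$ positive and rational, apply Proposition \ref{pr:limit} to $\gamma/s$ to get vectors $z_n^\pi$. Along a diagonal subsequence, each $\pi$ has a limit score $g_\pi\in\mathcal K(\gamma)$, and the order of any two numbers $\cD_n(z_n^\pi)$ is eventually constant. This order defines a total preorder $\succeq$ on the pairs. If $\pi\succeq\tilde\pi$, convexity gives $w_n^\pi\cdot(z_n^{\tilde\pi}-z_n^\pi)\le0$. In the limit,
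\begin{equation}\label{eq:order}
\pi=(\gamma,s)\succeq(\tilde\gamma,\tilde s)\quad\Longrightarrow\quad \tilde s\,[g_\pi,\tilde\gamma]\le s\,[g_\pi,\gamma].
\end{equation}
The sets $\mathcal K(\gamma)$ are weakly compact, so all brackets in \eqref{eq:order} lie between two positive constants. Fix a pair $\pi_0$. By \eqref{eq:order}, the relation $(\gamma,s)\succeq\pi_0$ holds for all large $s$ and fails for all small $s$. Hence $s_\gamma=\inf\{s:(\gamma,s)\succeq\pi_0\}$ is positive and finite.

Choose $s_k\to s_\gamma$ with $(\gamma,s_k)\succeq\pi_0$, and let $g_\gamma\in\mathcal K(\gamma)$ be a weak cluster point of their limit scores. For rational $\tilde s<s_{\tilde\gamma}$ we have $(\gamma,s_k)\succeq\pi_0\succeq(\tilde\gamma,\tilde s)$. Therefore \eqref{eq:order} gives $s_{\tilde\gamma}[g_\gamma,\tilde\gamma]\le s_\gamma[g_\gamma,\gamma]$. Multiplying by the same inequality with $\gamma$ and $\tilde\gamma$ exchanged proves \eqref{eq:pair}.
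\end{proof}

\begin{remark}
Full efficiency corresponds to $g_\gamma=\gamma$. Then \eqref{eq:pair} reads $\int\gamma/\tilde\gamma\cdot\int\tilde\gamma/\gamma\le1$, which holds only if $\gamma$ and $\tilde\gamma$ are proportional. Section \ref{sec:lim} accumulates this conflict over many tail levels.
\end{remark}

\section{Construction of an Adaptive Quadrangle}\label{sec:con}
This section proves the lower bounds in Theorem \ref{th:main}. The notation is that of Example \ref{ex:new}.

\subsection{Convexity and Coherence}

\begin{proposition}\label{pr:convex}
The function $H$ is convex on $\cC$. Example \ref{ex:new} is a law-invariant, positively homogeneous, regular, coherent quadrangle on $\mathcal L^1$, and $\cD^+(X)=3t_0(X)+H(d(X))$ whenever $d(X)\in\cC$.
\end{proposition}
\begin{proof}
Since $H$ is positively homogeneous, it suffices to prove convexity on the slice $d_0=1$. There put $e_0=1$ and, for $k\ge1$,
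\[
x_k=\frac{d_k}{d_{k-1}},\qquad \alpha_k=\sqrt{x_k}+\sqrt{r/x_k},\qquad e_k=r^{k(1-\theta/2)}d_{k-1}^{\theta-1},\qquad P_k=e_kd_k .
\]
We have $e_1\le\tau$. Since $r^{\theta/2}=\tau$ and $r/4<x_k<2$, for $k\ge1$ we also have
\begin{equation}\label{eq:ratio}
\frac{e_{k+1}}{e_k}=\tau\Bigl(\frac r{x_k}\Bigr)^{1-\theta}\le2\tau\sqrt{\frac r{x_k}}\le4\tau,\qquad
\frac{P_{k+1}}{P_k}\le\min\{8\tau,\ 3\tau\alpha_k\alpha_{k+1}\}.
\end{equation}

The $k$th summand in \eqref{eq:H} is $P_k\bigl(1+\sqrt{x_k}/8-\sqrt{r/x_k}/8\bigr)$. Its three terms are multiples of $d_k^{\,a}d_{k-1}^{\,\theta-a}$ with $a=1,\frac32,\frac12$. Differentiating twice in a direction $(y_kd_k)_k$ with $y_0=0$ multiplies such a term by
\[
a(a-1)y_k^2+2a(\theta-a)y_ky_{k-1}+(a-\theta)(a-\theta+1)y_{k-1}^2 .
\]
Add the three terms. The coefficient of $y_k^2$ is $P_k(3\sqrt{x_k}+\sqrt{r/x_k})/32\ge P_k\alpha_k/32$. The coefficient of $y_{k-1}^2$ is at least $P_k(\frac34-\frac3{16})>0$. The mixed coefficient has modulus at most $P_k(2+\frac{9\sqrt2}{16}+\frac18)\le3P_k$. By \eqref{eq:ratio},
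\[
3P_{k+1}|y_ky_{k+1}|\le\tfrac32\sqrt{3\tau}\,\bigl(P_k\alpha_ky_k^2+P_{k+1}\alpha_{k+1}y_{k+1}^2\bigr).
\]
The second derivative of $H$ is therefore at least $(\frac1{32}-3\sqrt{3\tau})\sum P_k\alpha_ky_k^2\ge0$. This proves convexity. Together with homogeneity it gives $\sup_{\bar d}\nabla H(\bar d)\cdot d=H(d)$ on $\cC$, which is the stated formula for $\cD^+$.

Next let $p_k=\partial H/\partial d_k$ and $p_{M+1}=0$. For $k\ge1$, the $k$th summand contributes between $\frac78P_k$ and $\frac32P_k$ to $p_kd_k$. The next summand, if present, contributes at most $2P_{k+1}\le16\tau P_k$ in modulus. Hence $e_k/2\le p_k\le2e_k$. This also holds for $k=0$, by Euler's identity $p_0=H-\sum_{k\ge1}p_kd_k$ and the bound $\sum P_k\le4\tau$. It follows from \eqref{eq:ratio} that $p_{k+1}\le p_k/2$. The numbers $m_0=3-p_0$ and $m_k=p_{k-1}-p_k$ thus satisfy
\begin{equation}\label{eq:weights}
1\le m_0\le3,\qquad e_{k-1}/4\le m_k\le2e_{k-1}\le2\quad(1\le k\le M+1).
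\end{equation}
Summation by parts gives $\cD^+(X)=\sup_{\bar d}\sum_km_k(\bar d)\,t_k(X)$, a supremum of positive combinations of CVaR deviations with bounded weights. So $\cD^+$ is finite, closed, convex, law-invariant, and positively homogeneous. It vanishes on constants, and $\cD^+\ge t_0>0$ elsewhere.

Finally, $t_k(\pm X)\le\E(X-\E X)_+/u_k$. The choice of $\lambda$ gives $\cD(X)\le\operatorname{ess\,sup}X-\E X$, so $\cR$ is monotone. The remaining quadrangle relations are immediate.
\end{proof}

\subsection{Efficiency}

\begin{proposition}\label{pr:eff}
There is an absolute constant $C$ such that Example \ref{ex:new} has $\eff(\gamma)\ge r^C(2M+4)^{-\theta}$ for all $\gamma\in\cF_\delta$, provided $u_{M+1}\le\delta$.
\end{proposition}
\begin{proof}
By homogeneity, assume $\gamma(\frac12)=1$. The gaps of the noise are
\[
d_k=[\Lambda_{u_{k+1}},\gamma]-[\Lambda_{u_k},\gamma]=u_k\int_0^1\frac{\Lambda_r(s)}{\gamma(u_ks)}\,ds .
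\]
The last pair of inequalities in \eqref{eq:basic} yields
\begin{equation}\label{eq:gaps}
\frac r2\le\frac{d_{k+1}}{d_k}\le1,\qquad \frac{1-r}4\le\frac{d_k\gamma(u_k)}{u_k}\le\log\frac1r .
\end{equation}
In particular, $d$ lies in the open cone $\cC$. The sample gaps converge to $d$ almost surely, and each $t_k$ is linear near a vector with distinct coordinates. By Proposition \ref{pr:convex} and the chain rule, \eqref{eq:cos} applies with $g=g^++g^-$. Here $g^+=\sum m_k(d)\Lambda_{u_k}$, and $g^-(1-\cdot)$ is built in the same way from $\gamma(1-\cdot)$.

Write $A\approx B$ if $r^C\le A/B\le r^{-C}$ for an absolute $C$. Put $b_k=\gamma(u_k)/\sqrt{u_k}$. By \eqref{eq:basic} and \eqref{eq:gaps}, we have $b_{k+1}\approx b_k$, $d_k\approx\sqrt{u_k}/b_k$, and $d_0\approx b_0\approx1$. Then \eqref{eq:weights} gives
\[
m_k\approx u_k^{1-\theta/2}\bigl(\sqrt{u_k}/b_k\bigr)^{\theta-1}=\sqrt{u_k}\;b_k^{1-\theta}\qquad(0\le k\le M+1).
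\]
Let sums over $b$ run over the $2M+4$ numbers $b_k$ of both tails, and put $S=\sum b^2$. By \eqref{eq:tent}, \eqref{eq:gram}, and H\"older's inequality,
\[
\langle g,\gamma\rangle\ge r^C\sum b^{2-\theta}\ge r^CS^{1-\theta/2},\qquad
\|g\|^2\le r^{-C}\sum b^{2-2\theta}\le r^{-C}(2M+4)^\theta S^{1-\theta}.
\]
For $u\le\frac12$, concavity gives $|\gamma'(u)|\le\gamma(u)/u$, so $\int_{u_{k+1}}^{u_k}\gamma'^2\le b_{k+1}^2/r$. Since $\gamma\in\cF_\delta$,
\begin{equation}\label{eq:info}
\|\gamma\|^2\le2S/r .
\end{equation}
The powers of $S$ cancel in $\cos^2(g,\gamma)$, which proves the bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:main}]
Put $N=\log(1/\delta)$ and $M=\lceil N\rceil$.

(a) Take $\theta=(\log N)^{-1/2}$. Both $r^C$ and $(2M+4)^{-\theta}$ are then $\exp(-O(\sqrt{\log N}))$.

(b) Take instead $r=\frac14$ and the fixed weights $m_k=\sqrt{u_k}$ in both tails. Up to a factor, this is a mixed-quantile deviation, because $t_k(-X)$ is a positive multiple of $\cvar_{u_k}(X)-\E X$. Now $\langle g,\gamma\rangle=\sum b\ge\sqrt S$ and $\|g\|^2\le12(M+2)$. By \eqref{eq:info}, $\eff\ge1/(96(M+2))$.

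(c) Median regression has $g=\Lambda_{1/2}$ and efficiency $4\gamma(\frac12)^2/\|\gamma\|^2$. Since $|\gamma'(u)|\le2\gamma(\frac12)/\min(u,1-u)$, we have $\|\gamma\|^2\le16\gamma(\frac12)^2/\delta$ on $\cF_\delta$.
\end{proof}

\section{Limits of Adaptation}\label{sec:lim}

\subsection{General Quadrangles}
The next theorem starts from a density with Fisher information $1$ and adds information about $B^2$ in its far tail. It shows that no procedure can use the added information in every case.

\begin{theorem}[Tail Theorem]\label{th:tail}
Let $\gamma_0\in\cG$ be Lipschitz with $\|\gamma_0\|=1$. For all $\eta>0$ small enough in terms of $\gamma_0$, and all $B\in[\sqrt\eta,1/\eta]$, there is a finite set $\Gamma\subset\cG$ with the following properties.
\begin{itemize}
\item[(i)] Each $\gamma\in\Gamma$ is $\gamma_0$ plus a positive combination of tents with knots in $[\zeta,\frac12]$, where $\log\log(1/\zeta)\le C\log^2(1/\eta)$ for an absolute $C$. Also $\|\gamma\|\le\sqrt{1+B^2}+4\eta$.
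\item[(ii)] For every procedure there are $\gamma\in\Gamma$ and $s>0$ with $\sqrt{\eff(\gamma/s)}\le\kappa:=(1+B^2)^{-1/2}+6\eta$.
\end{itemize}
\end{theorem}

The proof shows that a score which responds to a large tent must overreact to some small tent at the same site. Collecting these overreactions over many sites makes its norm too large.

\begin{proof}
\emph{Step 1: the family.} Let $L$ be the Lipschitz constant of $\gamma_0$. Put $\ell=\log(1/\eta)$, $J=\lceil11\ell\rceil+1$, and
\[
\beta_j=\eta^{1+1600(J-j)}\ \ (0\le j\le J),\qquad \beta_{J+1}=B,\qquad T=\lceil\eta^2/\beta_1^2\rceil,\qquad a_i=(\eta^{13}\beta_0^2)^i .
\]
Site $i\in\{1,\dots,T\}$ has the possible knots $v_{ij}=a_i^2/\beta_j^2$. They lie in the window $U_i=[\zeta_i,v_{i0}]$, where $\zeta_i=\eta^{12}a_i^2$. The windows lie in $(0,\eta)$ and are disjoint, since $v_{i+1,0}\le\zeta_i/4$. For a word $\omega\in\{0,\dots,J+1\}^T$, define
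\[
\gamma_\omega=\gamma_0+\sum_{i=1}^Ta_i\Lambda_{v_{i\omega_i}}=\gamma_0+\sum_{i=1}^T\beta_{\omega_i}h_{v_{i\omega_i}} .
\]
Call $\omega$ \emph{low} if $\sum\beta_{\omega_i}^2\le3\eta^2$; such a word does not contain $J+1$. Call it \emph{tall} if it comes from a low word by changing one letter to $J+1$. Let $\Gamma$ consist of the $\gamma_\omega$ with $\omega$ low or tall.

By \eqref{eq:gram}, a low word gives $\gamma_0+h$, and a tall word gives $\gamma_0+h+Bh_v$, with $\|h\|\le3\eta$ in both cases. In the tall case, $B\langle\gamma_0,h_v\rangle\le LB\sqrt v\le La_1\le\eta$. This proves the norm bound in (i). The bound on $\zeta=\zeta_T$ follows from $\log T=O(\ell^2)$ and $\log(1/a_1)=O(\ell^2)$.

If $v$ is the knot of $\omega$ at site $i$, then
\begin{equation}\label{eq:local}
\gamma_\omega(u)\ge a_i\min(u/v,1)\ \text{ on }(0,\tfrac12],\qquad \gamma_\omega(u)\le2a_i\min(u/v,1)\ \text{ on }U_i .
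\end{equation}
The first bound holds because $\gamma_0(u)\ge u\sum_{k\ge1}a_k$ on $(0,\frac12]$. For the second, note that on $U_i$
\[
a_i\min(u/v,1)\ge\beta_0^2u/a_i=\eta^{-13}u/a_{i-1}.
\]
The base $\gamma_0$ and the earlier sites contribute at most $u(L+2\eta^{-2}/a_{i-1})$. The later sites contribute at most $2a_{i+1}=2\eta\beta_0^2\zeta_i/a_i$. Each contribution is at most half of $\beta_0^2u/a_i$.

\medskip
\emph{Step 2: bounds on the scores.} Suppose (ii) fails. Theorem \ref{th:comp} gives scores $g_\omega$, which we rescale so that $[g_\omega,\gamma_\omega]=1$. Then $\|g_\omega\|\ge1/\sigma(\gamma_0)\ge\eta$.

Let $\omega$ be low. From $\cos(g_\omega,\gamma_\omega)\ge\kappa$ and $\|\gamma_\omega\|\ge1$ we get $\langle g_\omega,\gamma_0\rangle\ge\eta\|g_\omega\|$. Integration by parts gives $\langle g_\omega,\gamma_0\rangle\le2L\max g_\omega$. Also $\gamma_\omega\le2$, so $1=\int g_\omega/\gamma_\omega\ge\frac14\max g_\omega$. Hence $\|g_\omega\|\le8L/\eta$, and with \eqref{eq:basic},
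\begin{equation}\label{eq:low}
\|g_\omega\|\le\eta^{-2},\qquad \int_0^{\zeta_i}\frac{g_\omega(u)}u\,du\le2\eta^4a_i\qquad(\omega\text{ low}).
\end{equation}

Let $\omega$ be tall, with the letter $J+1$ at site $i$ and knot $v$ there. Then $\|\gamma_\omega\|\ge(1-\eta)\sqrt{1+B^2}$, so $\kappa\|\gamma_\omega\|\ge1+3\eta+\eta B$. This forces $\langle g_\omega,h_v\rangle\ge\eta\|g_\omega\|\ge\eta^2$. Since $\sqrt v=a_i/B\ge\eta a_i$,
\begin{equation}\label{eq:tall}
g_\omega(v)\ge\eta^3a_i .
\end{equation}

\medskip
\emph{Step 3: comparison of adjacent letters.} Fix a site $i$. For a word with knot $v$ there, put
\[
A(\omega)=\frac1{a_i}\int_{\zeta_i}^{v}\frac{g_\omega(u)}u\,du,\qquad G(\omega)=\frac{g_\omega(v)}{a_i}.
\]
Let $\omega$ be low. Let $\tilde\omega$ agree with $\omega$ before site $i$ and have $\tilde\omega_i=\omega_i+1$. Assume that $\tilde\omega$ is low or that it also agrees with $\omega$ after site $i$. Its knot satisfies $\tilde v\le\eta v$. We show that
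\begin{equation}\label{eq:step}
A(\omega)\ge\frac{G(\tilde\omega)}{16}\log\frac v{4\tilde v}-3\eta^4 .
\end{equation}

Put $q=1/\gamma_\omega-1/\gamma_{\tilde\omega}$. On $[\zeta_i,1]$ every later tent $\Lambda$ equals $1-u$, whatever its knot. Thus $q\ge0$ on $[\zeta_i,1]$ and $q=0$ on $[v,1]$. If the words agree after site $i$, then $q\ge0$ everywhere. By \eqref{eq:local},
\[
|q(u)|\le\frac v{a_iu}\ \text{ on }(0,v],\qquad q(u)\ge\frac v{2a_iu}-\frac{\max(1,\tilde v/u)}{a_i}\ge\frac v{4a_iu}\ \text{ on }[\zeta_i,v/4].
\]
Let $x=\int g_\omega q$ and $y=\int g_{\tilde\omega}q$. Use \eqref{eq:low} below $\zeta_i$, and $g_{\tilde\omega}\ge g_{\tilde\omega}(\tilde v)/2$ on $[\tilde v,v/4]$. This gives
\[
x\le v\bigl(A(\omega)+2\eta^4\bigr),\qquad y\ge v\Bigl(\frac{G(\tilde\omega)}8\log\frac v{4\tilde v}-2\eta^4\Bigr).
\]
Moreover, $x\le2\eta^{-2}v^{3/2}/a_i\le2\eta^{-2}a_1^2/\beta_0^3\le\frac12$. Inequality \eqref{eq:pair} says that $(1-x)(1+y)\le1$, so $y\le2\max(x,0)$. This proves \eqref{eq:step}.

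\medskip
\emph{Step 4: some letter forces an overreaction.} We claim that, for any choice of the first $i-1$ letters, there is $j\in\{1,\dots,J\}$ such that \emph{every} low word with this prefix and $\omega_i=j$ satisfies
\begin{equation}\label{eq:over}
\int_{U_i}\frac{g_\omega(u)^2}{u^2}\,du>\eta^{-8}\beta_j^2 .
\end{equation}
Otherwise, for each $j$ there is a low word $\omega^j$ with this prefix and $i$th letter $j$ that violates \eqref{eq:over}. By Cauchy--Schwarz, for $0<t\le1$, the range $u\le t^2v_{ij}$ contributes at most $t\eta^{-4}$ to $A(\omega^j)$. Take $t=1$. Then take $t=\eta^8$ and use $g(u)\le2g(v_{ij})$ on the remaining range. We obtain
\begin{equation}\label{eq:AG}
A(\omega^j)\le\eta^{-4},\qquad A(\omega^j)\le\eta^4+32\ell\,G(\omega^j).
\end{equation}

Compare $\omega^J$ with the tall word obtained by raising its $i$th letter. By \eqref{eq:tall} and \eqref{eq:step}, $A(\omega^J)\ge\eta^3$. Now let $1\le j<J$ and suppose $A(\omega^{j+1})\ge\eta^3$. Then \eqref{eq:AG} gives $G(\omega^{j+1})\ge A(\omega^{j+1})/(64\ell)$. For the pair $\omega^j,\omega^{j+1}$, the logarithm in \eqref{eq:step} is $3200\ell-\log4\ge3072\ell$. Hence
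\[
A(\omega^j)\ge3A(\omega^{j+1})-3\eta^4\ge2A(\omega^{j+1}).
\]
By induction, $A(\omega^1)\ge2^{11\ell}\eta^3>\eta^{-4}$. This contradicts \eqref{eq:AG} and proves the claim.

\medskip
\emph{Step 5: accumulation.} Choose letters one at a time by Step 4, and stop when $\sum\beta_{\omega_i}^2$ first reaches $\eta^2$. This happens by site $T$, and the sum is then at most $2\eta^2$. Fill the remaining sites with $0$. Since $T\beta_0^2\le\eta^2$, the resulting word is low. Summing \eqref{eq:over} over the chosen sites gives $\int_0^1g_\omega^2/u^2>\eta^{-6}$. But Hardy's inequality and \eqref{eq:low} bound this integral by $4\eta^{-4}$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}(a)]
Take the Laplace base $\gamma_0(u)=\min(u,1-u)$ and $B=1/\eta$. Each $\gamma\in\Gamma$ is affine on $[0,\zeta]$ and on $[\frac12,1]$, so it lies in $\cF_\delta$ whenever $\delta\le\zeta/4$. Theorem \ref{th:tail} then gives $W(\delta)\le49\eta^2$. By (i), we may take $\log(1/\eta)$ to be a small absolute multiple of $\sqrt{\log\log(1/\delta)}$.
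\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ls}]
Least squares has efficiency $1/(\sigma^2I)\ge1/K$, so only the upper bound needs proof. Let $\gamma_*$ correspond to the standard normal density. As $p\to\infty$, the norm and the standard deviation of $\min\{\gamma_*(u),pu,p(1-u)\}$ both tend to $1$. After rescaling, we obtain Lipschitz bases with $\|\gamma_0\|=1$ and $K_0=\sigma(\gamma_0)^2$ arbitrarily close to $1$.

Fix $B>0$ with $K_0(1+B^2)<K$. Every $\gamma\in\Gamma$ satisfies $\gamma\ge\gamma_0$, so $\sigma(\gamma)^2\le K_0$. By Theorem \ref{th:tail}(i), $\sigma^2I\le K$ on $\Gamma$ for small $\eta$, and this product is scale invariant. Letting $\eta\to0$ in (ii) bounds the worst-case efficiency by $1/(1+B^2)$. Finally, let $1+B^2\uparrow K/K_0$ and $K_0\to1$.
\end{proof}

\subsection{Mixed-Quantile and Expectation Quadrangles}
It remains to prove the two benchmark limits. In both proofs, assume $\eff>\kappa^2$ throughout $\cF_\delta$, where $0<\kappa\le1$.

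\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}(b)]
The tents $h_v$ with $v=4^{-j}\ge4\delta$, $j\ge1$, belong to $\cF_\delta$. A mixed-quantile deviation has the same gradient at all strictly decreasing vectors. By Proposition \ref{pr:limit}, these tents therefore have a common limit score $g$, with $\|g\|\le1$ and $\langle g,h_v\rangle^2\ge3\kappa^2/4$. By \eqref{eq:gram}, there are at most $4/\kappa^2$ of them. Their number is of order $\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}(c)]
Let $e_n$ be the losses and put $v=2\delta$. We may assume $\kappa^2\ge v^{1/12}$. If $\xi$ belongs to the statistic of $z$, then $\nabla\cD_n(z)$ is a subgradient of $\cE_n$ at $z-\xi$. So, up to the factor $n$, its coordinates belong to $\partial e_n(z_i-\xi)$. We also use that weakly convergent monotone functions converge almost everywhere.

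First take Laplace noise and a subsequence with limit score $g$. Then $\|g\|\le1$ and $g(\frac12)\ge\kappa/2$, while $g(\kappa^2/16)\le\kappa/4$. Hence $g'\ge\kappa/2$ on $(0,\kappa^2/16)$, and similarly $g'\le-\kappa/2$ on $(1-\kappa^2/16,1)$. Also $|g'(u)|\le\min(u,1-u)^{-1/2}=\sqrt2\,e^{|Q(u)|/2}$. Translating the argument of $e_n$ and multiplying $e_n$ by a positive constant leave the optimal slopes unchanged. Do this so that $\xi=0$ and the vector of loss subgradients has $L^2$ norm $1$. With $R=\log(16/\kappa^2)$, monotonicity of $\partial e_n$ now gives
\begin{equation}\label{eq:loss}
\pm\partial e_n(x)\ge\kappa/3\ \text{ for }\pm x\ge R\text{ and large }n,\qquad \limsup_n|\partial e_n(x_n)|\le2e^{|x|/2}\ \text{ if }x_n\to x .
\end{equation}

Next take $\gamma_1(u)=\min\{u/v,1,(1-u)/v\}/(8R)$, which lies in $\cF_\delta$. Its centered density is symmetric and at most $1/(8R)$, and $0\le Q_1(u)\le4R+8Rv\log(v/u)$ for $u\le v$. Pass to a further subsequence with limit score $g_1$ and statistics $\xi_n\to\xi\in[-\infty,\infty]$. The bound $\langle g_1,\gamma_1\rangle\ge\kappa\|\gamma_1\|$ reads
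\begin{equation}\label{eq:edge}
g_1(v)+g_1(1-v)\ge\kappa\sqrt{2v}.
\end{equation}
Since $g_1(u)\le\sqrt{\min(u,1-u)}$, it follows that $g_1'>0$ on $(0,\kappa^2v/2)$ and $g_1'<0$ on $(1-\kappa^2v/2,1)$. The signs in \eqref{eq:loss} then force $|\xi|\le R+Q_1(\kappa^2v/2)\le6R$ for small $v$.

In the limit, at most a quarter of the shifted residuals lie in $(-R,R)$. So the vector of loss subgradients eventually has $L^2$ norm at least $\kappa/4$. As $8Rv\le1$ for small $v$, \eqref{eq:loss} gives
\[
|g_1'(u)|,\ |g_1'(1-u)|\le8\kappa^{-1}e^{5R}\sqrt{v/u}\qquad\text{for almost all }u\le v .
\]
Integrating and using \eqref{eq:edge}, we get $\kappa\sqrt{2v}\le32\kappa^{-1}e^{5R}v$. Since $e^{5R}=16^5\kappa^{-10}$, this means $\kappa^2\le Cv^{1/12}$.
\end{proof}

\end{document}
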